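# Balancing Unbalanced Assignment Problems with Integer Costs in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Keywords:** assignment problem; imperfect matching; unbalanced bipartite graph; weight scaling; auction algorithm; kernelization

## Abstract

Let $G$ be a bipartite graph with $m$ edges and integer costs of magnitude at most $C$. Suppose that we want a min-cost matching of size $s$, where $s$ may be far smaller than either part of $G$. Ramshaw and Tarjan rebuilt one algorithm for the balanced case so that its running time depends on $s$ instead of on the number of vertices. They asked whether other algorithms can be rebuilt in the same way.

We show that the imbalance can be removed beforehand. For any $0<\varepsilon\le 1$, a deterministic algorithm discards all but at most $(1+\varepsilon)s$ vertices of each part and keeps an *exactly* optimal matching of size $s$. It runs in time $O(m+\varepsilon^{-2}\min(m,s^2)\log^4(sC/\varepsilon))$ and calls no matching solver. Its core is an auction in which every bidder asks for slightly more than it needs.

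The same method reduces the problem, in bipartite or general graphs with integer costs, to one perfect-matching instance on $O(s)$ vertices. From this and two simpler reductions we get new time bounds, including randomized $\tilde O(m+s^{1.5})$ for bipartite graphs with polynomially bounded integer costs, and $O(m\sqrt s\log(sC))$ for general graphs with integer costs. We also answer three questions of Ramshaw and Tarjan. In particular, we construct slow-start graphs for Hopcroft-Karp with any number of stages.

# Chapter 1. Introduction

Let $G$ be a simple graph with $m$ edges and no isolated vertices, in which each edge $e$ has a cost $c(e)$. The cost of a matching is the total cost of its edges, and $\nu(G)$ denotes the largest size of a matching. When $G$ is bipartite, we follow Ramshaw and Tarjan [20] in writing $r\le n$ for the sizes of its two parts.

The number $C\ge2$ bounds the magnitudes of the costs. For integer costs, we charge unit time for arithmetic on numbers of $O(\log(mC/\varepsilon))$ bits. For real costs, we charge unit time for an addition or a comparison. The notation $\tilde O$ hides powers of $\log m$.

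## 1.1 The perfect and the imperfect problem

We use two problems from [20].

**PerA.** Given a balanced bipartite graph, compute a min-cost perfect matching or report that none exists.

**ImpA.** Given a bipartite graph $G$ and a target $t\ge1$, compute a min-cost matching of size $s:=\min(t,\nu(G))$.

We write **PerG** and **ImpG** for the same problems in general graphs. Our algorithms are told $t$, but not $s$.

An instance of **ImpA** poses two questions: which vertices get matched, and to whom? Only the second arises in **PerA**. This paper studies how hard the first one is.

## 1.2 Known algorithms

For integer costs, weight scaling solves **PerA** in time $O(m\sqrt n\log(nC))$ [13, 14, 19]. For polynomially bounded integer costs, there is a randomized algorithm with time $\tilde O(m+n^{1.5})$ [6], and min-cost flow takes time $m^{1+o(1)}$ [8], even deterministically [7]. For **PerG** on $n$ vertices, the best weight-scaling bound that we know is $O(m\sqrt n\log(nC))$ [9].

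Ahuja, Orlin, Stein, and Tarjan [1] modified several bipartite flow algorithms so that their bounds depend on $r$. Ramshaw and Tarjan [20] did the corresponding job for the Gabow-Tarjan algorithm, solving **ImpA** in time $O(m\sqrt s\log(sC))$. Their main obstacle was that a vertex which becomes expensive in one scaling phase may be left unmatched by the next. They left the analogous job open for several other algorithms.

## 1.3 Known reductions

It is standard that all but $O(s^2)$ edges can be discarded, but this may leave $\Theta(s^2)$ vertices.

Kao, Lam, Sung, and Ting [17] compute maximum-weight matchings in unbalanced graphs by feeding the larger part to an exact solver in batches. We use their idea in Section 3.2.

Asinowski, Keszegh, and Miltzow [2] study Pareto-optimal matchings for $r$ preference lists. They show that these matchings together use $O(r\log r)$ objects, and that this is tight. So preference lists alone cannot narrow the larger part to $O(r)$ vertices.

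Approximate matching algorithms do not obviously help either. A matching whose cost is nearly optimal may avoid every vertex of the exact optimum.

## 1.4 Balancing in near-linear time

Our main result is that the first question of Section 1.1 can be answered, up to an $\varepsilon$ fraction, without answering the second.

**Theorem 1-1.** *Let $G$ be bipartite with integer costs, and let $0<\varepsilon\le1$. In deterministic time*
$$O\big(m+\varepsilon^{-2}\min(m,s^2)\log^4(sC/\varepsilon)\big)$$
*we can find a subgraph that has at most $(1+\varepsilon)s$ vertices in each part and that contains a min-cost matching of $G$ of size $s$.*

No such subgraph can have fewer than $s$ vertices in a part. Reaching exactly $s$ would reveal $\nu(G)$ when $t$ is large.

If a larger constant is acceptable, then $G$ need not be bipartite. Call a subgraph *faithful* if it contains a min-cost matching of $G$ of size $j$ for every $j\le s$.

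**Theorem 1-2.** *Let $G$ be any graph with integer costs. In deterministic time $O(m+\min(m,s^2)\log^4(sC))$ we can*

1. *find a faithful subgraph with fewer than $12s$ vertices, and*
2. *reduce **ImpG** on $G$ to one instance of **PerG** with $O(s)$ vertices, $O(\min(m,s^2))$ edges, and integer costs of magnitude $O(sC)$.*

*If $G$ is bipartite, that instance is an instance of **PerA**.*

Both theorems rest on an auction that we call *Overbook*. Each bidder in it asks for a little more than one object. The excess demand gives a positive price to every object that the exact optimum needs. The excess also shrinks from one scaling phase to the next, and this keeps every phase short. We make no attempt to keep all expensive objects fully sold. We bound the unsold amount instead.

The bidding steps are in the tradition of Bertsekas [4] and of Bertsekas and Castañon [5]. It is also well known that expansion or spare capacity yields short alternating paths [3, 15, 18]. What we add is the shrinking excess, the bound on the unsold amount, and the resulting statement about the exact optimum.

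For real costs we prove a weaker result, by extending the batching of [17].

**Theorem 1-3.** *Let $G$ be any graph with real costs. A faithful subgraph with fewer than $8s$ vertices can be found in time $O(m)$, plus calls to a solver for **PerA**. One further call, to **PerG** (or to **PerA** if $G$ is bipartite), solves **ImpG**. Each call has $O(s)$ vertices and costs of magnitude $O(sC)$, which are integers if the costs of $G$ are. The calls have $O(m)$ edges in total.*

## 1.5 The resulting time bounds

**Corollary 1-4.**

1. ***ImpA** with polynomially bounded integer costs can be solved, with high probability, in time $\tilde O(m+s^{1.5})$.*
2. ***ImpG** with integer costs can be solved in time $O(m\sqrt s\log(sC))$.*
3. *Fix $\eta>0$, and let $d$ be the maximum degree in the larger part of a bipartite graph. If $m=\Omega(d\,r^{1+\eta})$ and the costs are integers bounded by a fixed polynomial in $r$, then **ImpA** can be solved in deterministic time $O(m)$.*
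4. *A maximum-weight matching in a bipartite graph with integer weights can be found in time $O(m\sqrt{\nu(G)}\log C)$.*
5. *A maximum-size matching in a bipartite graph with $n\ge 2$ can be found in time $O(m+m\sqrt r\,\log(2rn/m)/\log n)$.*

The size condition in part 3 holds whenever $n\ge r^{1+\eta}$ and the degrees in the larger part agree up to a constant factor.

Parts 1 and 3 improve on almost-linear min-cost flow by a subpolynomial factor only. Part 2 improves on [9] by a polynomial factor when $s$ is polynomially smaller than $n$. Parts 4 and 5 are the bounds requested in Sections 1.6 and 1.5 of [20], with a term added for reading the input.

## 1.6 Slow starts

After $k$ phases of the Hopcroft-Karp algorithm [16], the matching has at least $\frac{k}{k+1}\nu(G)$ edges. Ramshaw and Tarjan found graphs on which equality can hold for all $k\le3$, and they asked whether one can go further. Appendix A shows that one can go as far as one likes.

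# Chapter 2. From graphs to rows and columns

Everything in this chapter holds for real costs.

## 2.1 Finding a small vertex cover

**Prop 2-1.** *In time $O(m)$ we can find a faithful subgraph $H$ and a vertex cover $X$ of $H$ with $|X|<4s$.*

*Proof.* Order the edges by cost, breaking ties by index. We do not sort them. We maintain disjoint edge sets $F$ and $R$, and a matching $A$, with these invariants:

- Both $F$ and $F\cup R$ are initial segments of the order.
- $A$ is a maximal matching of $F$, and $|A|\le 2t-2$.
- $F\cup R$ either is the whole edge set or contains a matching of size $2t-1$.

Initially $F$ and $A$ are empty, and $R$ holds all edges. While $|R|\ge2$, split $R$ at its median into a cheaper half $R_1$ and a dearer half $R_2$. Extend $A$ greedily to a maximal matching $A'$ of $F\cup R_1$. If $|A'|\ge 2t-1$, undo the extension and set $R:=R_1$. Otherwise set $F:=F\cup R_1$, $A:=A'$, and $R:=R_2$. An iteration takes time $O(|R|)$, so the total time is $O(m)$.

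At the end, let $H$ consist of $F\cup R$. Let $X$ consist of the ends of the edges of $A$ and one end of the edge in $R$. Then $X$ covers $H$. Since $|A|\le\min(2t-2,\nu(G))\le 2s-1$, we have $|X|<4s$.

Suppose that a matching of size $j\le s$ uses an edge $e$ outside $H$. Then $H$ contains a matching of size $2t-1$. The other $j-1$ edges touch at most $2t-2$ of its edges, so one of its edges can replace $e$ at no greater cost. Repeating this shows that $H$ is faithful. □

## 2.2 Sufficient sets of columns

Given a vertex cover $X$ of a graph $H$, call the vertices of $X$ *rows* and the other vertices *columns*. No two columns are adjacent. Let $B$ be the bipartite graph formed by the edges between rows and columns. From here through Chapter 5, $r$ denotes the number of rows.

**Definition 2-2.** A subgraph $B'$ of $B$ is *sufficient* if, for every matching $N$ of $B$, some matching $N'$ of $B'$ covers exactly the same rows and has $c(N')\le c(N)$. A set of columns is *sufficient* if the subgraph that it induces together with the rows is.

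A sufficient subgraph of a sufficient subgraph is sufficient.

**Prop 2-3.** *If $B'$ is sufficient, then $B'$ together with the edges inside $X$ contains a min-cost matching of $H$ of every possible size. The subgraph that keeps the $r$ cheapest edges at each row is sufficient.*

*Proof.* For the first claim, take a matching of $H$ and replace its part $N$ in $B$ by $N'$. The same rows are covered, so the result is a matching of the same size.

For the second, suppose that a row is matched along an edge that was not kept. The other rows occupy at most $r-1$ columns, so this row can move to one of its $r$ cheapest. □

Using linear-time selection, we may therefore assume that $H$ has $O(\min(m,s^2))$ edges.

## 2.3 Prescribing the size

As noted in [20], doubling a graph does not enforce a size below $\nu(G)$. Adding universal dummy vertices does, but it may add quadratically many edges. Superconcentrators avoid this. The device is natural and may well be folklore.

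Gabber and Galil [12] give explicit acyclic digraphs with $k$ inputs, $k$ outputs, and $O(k)$ nodes and arcs, in which any $j$ inputs can be joined to any $j$ outputs by disjoint paths. These digraphs can be written down in time $O(k)$.

**Lemma 2-4.** *Let $U$ be a set of vertices and let $0\le j\le|U|$. In time $O(|U|)$ we can build a bipartite graph with new* minus vertices *on one side, and with $U$ and new* plus vertices *on the other, that has the following properties. The minus vertices outnumber the plus vertices by $j$. For $U'\subseteq U$, the new vertices together with $U'$ have a perfect matching just when $|U'|=j$.*

*Proof.* Take a superconcentrator with inputs $U$, and delete all but $j$ of its outputs. Replace each internal node $v$ by adjacent vertices $v^-$ and $v^+$. Replace each remaining output $v$ by a vertex $v^-$, and write $u^+:=u$ for $u\in U$. Replace each arc $v\to w$ by the edge $v^+w^-$.

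Counting the two sides shows that $|U'|=j$ is necessary. If $|U'|=j$, use the edges along $j$ disjoint paths from $U'$ to the outputs, and use $v^-v^+$ at every other internal node. □

We call this graph a *$j$-absorber* for $U$.

**Prop 2-5.** *An instance of **ImpG** on a graph $H$ with $h$ vertices and $e$ edges reduces, in time $O(h+e)$, to an instance of **PerG** with $O(h)$ vertices, $O(h+e)$ edges, and costs of magnitude $O(hC)$. The reduction preserves bipartiteness and integrality.*

*Proof.* Put $t':=\min(t,h)$. Form $H^+$ by adding $t'$ disjoint *spare* edges on new vertices, each of cost $\Omega:=2t'C+1$. (For integer costs, take $C$ to be an integer.) Of two matchings of size $t'$ in $H^+$, the one with fewer spare edges is cheaper. So a min-cost matching of size $t'$ consists of a min-cost matching of $H$ of size $\min(t,\nu(H))$, filled up with spare edges.

Now attach a $(|V(H^+)|-2t')$-absorber to $V(H^+)$, giving its edges cost zero. The perfect matchings of the result restrict to precisely the matchings of size $t'$ in $H^+$.

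If $H$ is bipartite, attach instead a $(|U|-t')$-absorber to each part $U$ of $H^+$. The result is bipartite. It has a perfect matching, so it is balanced. □

# Chapter 3. Two simple ways to discard columns

Both methods in this chapter work for real costs. Here and in the next two chapters, $m$ counts the edges of $B$, and we drop isolated vertices.

## 3.1 Claiming columns in rounds

**Prop 3-1.** *Let $L$ and $b$ be positive integers with $(b+1)^L>r$. A sufficient set of at most $bLr$ columns can be found in time $O(Lm)$.*

*Proof.* Each row ranks its neighbors by cost, breaking ties by index. We run $L$ rounds. In each round, each row in turn claims its $b$ favorite unclaimed neighbors, or all of them if there are fewer. We output the claimed columns.

Take any matching. While some row prefers an unmatched neighbor to its partner, move it there. This process ends with a matching $N'$ that covers the same rows and costs no more. Let $R_i$ be the set of matched rows whose partners in $N'$ were not claimed in the first $i$ rounds.

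A row in $R_i$ claimed $b$ columns in round $i$, and it prefers all of them to its partner. So all of them are matched in $N'$, necessarily to rows in $R_{i-1}\setminus R_i$. Different rows claim different columns. Hence $|R_{i-1}|\ge(b+1)|R_i|$, and $R_L$ is empty. □

With $b=1$, this yields $O(r\log r)$ columns, which is an algorithmic form of the bound in [2].

## 3.2 Solving in batches

The next method adapts that of Kao, Lam, Sung, and Ting [17].

**Lemma 3-2.** *Let $Y'$ be a set of columns. Let $M$ be min-cost among the maximum-size matchings between the rows and $Y'$. Deleting the columns of $Y'$ that $M$ misses leaves a sufficient subgraph.*

*Proof.* Suppose that a matching $N$ uses a deleted column $y$. The component of $N\triangle M$ at $y$ is a path $P$ that starts at $y$. Its later columns are reached along edges of $M$, so all of its columns lie in $Y'$.

If $P$ ended at a row, it would augment $M$. So $P$ ends at a column that $M$ covers and $N$ does not. The matching $M\triangle P$ has the same size as $M$, which gives $c(P\cap M)\le c(P\cap N)$. Thus $N\triangle P$ covers the same rows as $N$, costs no more, and uses one fewer deleted column. □

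**Prop 3-3.** *A sufficient set of at most $r$ columns can be found in time $O(m)$, plus calls to **ImpA** on subgraphs that have at most $3r$ vertices each and at most $2m$ edges in total.*

*Proof.* Bucket-sort the columns by increasing degree. Cut the list into batches $Y_1,Y_2,\dots$ of $r$ columns each, letting the first batch be the short one. Put $S_0:=\emptyset$. Apply Lemma 3-2 to $S_{i-1}\cup Y_i$, and let $S_i$ be the set of at most $r$ columns that survive. The last $S_i$ is sufficient.

For $i>1$, we have $|S_{i-1}|\le|Y_i|$, and no column of $S_{i-1}$ has larger degree than any column of $Y_i$. So call $i$ has at most twice as many edges as meet $Y_i$. □

# Chapter 4. Introducing *Overbook*

We now take the costs to be integers. This chapter and the next prove the following.

**Prop 4-1.** *For integer costs and $0<\varepsilon\le1$,* Overbook *finds a sufficient set of at most $(1+\varepsilon)r$ columns in time $O(\varepsilon^{-2}m\log^4(mC/\varepsilon))$.*

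## 4.1 Preparing the graph

Give each row two private *fallback* columns, joined to it at cost $2rC$. Call the resulting graph $B^+$. Number its $n^+$ columns from $0$ to $n^+-1$, writing $\#y$ for the number of $y$. To break ties, put
$$D:=rn^+,\qquad \hat c(x,y):=D\,c(x,y)+\#y .$$

Let $\delta_0$ be the least power of two that is at least $D(2rC+1)$, and put $\delta_j:=\delta_0/2^j$. Any two values of $\hat c$ differ by at most $2\delta_0$.

Put $a:=\lceil3/\varepsilon\rceil$. The number $J$ of phases is the least positive integer with
$$2\delta_J\,(a\log_2 r+1)<1. \tag{4-2}$$
Thus $J=O(\log(mC/\varepsilon))$. Finally, put
$$Q:=aJ,\qquad b_j:=Q+2J-j\quad(0\le j\le J).$$
Since $a\ge3$, we have $Q<b_j\le2Q$.

## 4.2 Bookings and prices

Each column has room for $Q$ *tokens*, and it is *full* when it holds $Q$ of them. In phase $j$, each row owns $b_j$ tokens, which is slightly more than one column's worth. A *booking* places tokens on columns adjacent to their owners, within the room available. It is *complete* if every token is placed.

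Each column $y$ has a price $p(y)\ge0$. A booking is *$\gamma$-proper* for $p$ if, whenever a row $x$ has a token on $y$,
$$\hat c(x,y)+p(y)\le \hat c(x,y')+p(y')+\gamma\quad\text{for every neighbor }y'\text{ of }x. \tag{4-3}$$

Phase $j$ will end with a complete booking that is $2\delta_j$-proper. For $j=0$, we get such a booking by setting all prices to zero and placing every row's tokens on its fallback columns.

## 4.3 The structure of *Overbook*

A placed token is *stale* if the price of its column has risen since the token was placed.

```
Overbook
    set all prices to 0;
    for j := 1 to J do
        δ := δ_j;   Δ := (12Q + 1)·δ;
        for all columns y, set p(y) := max(p(y) − Δ, 0);
        remove all tokens, and give each row b_j new ones;
        while some row x has an unplaced token do
            y := a neighbor of x minimizing δ·⌊ĉ(x,y)/δ⌋ + p(y);
            if y is not full then
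                place the token on y;
            else if y holds a stale token then
                return that token to its owner, and place x's token on y;
            else
                p(y) := p(y) + δ;
            fi;
        od;
    od;
    return the columns of B whose prices are positive;
```

*Figure 4.1: Pseudocode for* Overbook

Each step of the inner loop is local, changing the tokens or the price at a single column.

**Prop 4-4.** *Throughout the inner loop, the booking is $2\delta$-proper. Every column whose price has been raised in the current phase is full.*

*Proof.* When a token is placed, its column is a best choice for the rounded costs. Within the loop, prices only rise. The price of that column rises at most once while the token stays, since a column holding a stale token is never raised. This accounts for an error of $\delta$ in (4-3), and rounding accounts for less than another $\delta$.

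Only full columns are raised, and the number of tokens on a column never falls within a phase. □

# Chapter 5. Analyzing *Overbook*

## 5.1 Comparing two phases

Fix a phase, with parameters $\delta$ and $b:=b_j$. The previous phase ended with prices $p^\circ$ and a complete booking, which we call *old*. The old booking has $b+1$ tokens per row, and it is $4\delta$-proper for $p^\circ$.

At any moment of the inner loop, define the *gain* of a column to be $g(y):=p(y)-p^\circ(y)$. Every gain is at least $-\Delta$.

**Lemma 5-1.** *If a row has a current token on $y$ and an old token on $y^\circ$, then $g(y)\le g(y^\circ)+6\delta$.*

*Proof.* Add the two inequalities
$$\hat c(x,y)+p(y)\le\hat c(x,y^\circ)+p(y^\circ)+2\delta,$$
$$\hat c(x,y^\circ)+p^\circ(y^\circ)\le\hat c(x,y)+p^\circ(y)+4\delta.\qquad\square$$

We apply this lemma first to the columns of large gain and then to the columns of small gain.

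## 5.2 Bounding the prices and the time

**Prop 5-2.** *In one phase, each price is raised at most $\Lambda=O(Q\log 2r)$ times.*

*Proof.* Consider any moment, and let $A_i:=\{y: g(y)>6\delta i\}$ for $i\ge0$. Every column of $A_0$ has been raised in this phase and is therefore full. So $|A_0|\le br/Q\le2r$.

The $Q|A_{i+1}|$ current tokens on $A_{i+1}$ belong to at least $Q|A_{i+1}|/b$ rows. By Lemma 5-1, each of these rows has all $b+1$ of its old tokens on $A_i$. There is room on $A_i$ for only $Q|A_i|$ old tokens, so
$$|A_i|\ge(1+1/b)\,|A_{i+1}|.$$

If $A_i$ is nonempty, it follows that $2r\ge(1+1/b)^i\ge2^{i/b}$. So no gain ever exceeds $6\delta(b\log_2 2r+1)$. Each gain starts at $-\Delta$ or more, and each raise adds $\delta$ to it. □

In particular, each phase terminates with a complete booking.

**Prop 5-3.** Overbook *runs in time $O(\varepsilon^{-2}m\log^4(mC/\varepsilon))$.*

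*Proof.* We count the iterations of one phase. At most $br$ of them put a token on a column that is not full. At most $2r$ columns are raised, so there are at most $2r\Lambda$ raises. Each raise makes $Q$ tokens stale, so there are at most $2rQ\Lambda$ replacements. With separate lists of stale and fresh tokens at each column, an iteration takes constant time apart from choosing $y$.

To choose $y$, each row stores the minimum that it last computed and a pointer into its adjacency list. The pointer advances past columns that no longer attain that minimum. When it reaches the end, the row recomputes the minimum and starts over. The minimum is a multiple of $\delta$, and it grows by at most $\Lambda\delta$ during the phase. So each list is scanned $O(\Lambda)$ times.

A phase thus takes time $O((m+rQ)\Lambda)=O(mQ^2\log2r)$. There are $J$ phases, and $Q=aJ$. All prices are multiples of $\delta_J$ and are at most $\Lambda\delta_0$, so they have $O(\log(mC/\varepsilon))$ bits. □

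## 5.3 The vacancy bound

The *vacancy* of a set of columns is the number of further tokens that would fit on it. If columns of positive price were always full, we could count them at once. That condition is the analog of the bachelor bound of [20], and *Overbook* does not preserve it. But the price cut that opens each phase makes the violation grow slowly.

**Prop 5-4.** *From the end of one phase to the end of the next, the vacancy of the set of columns of positive price grows by at most $2r$.*

*Proof.* At the end of the phase, put
$$Z_i:=\{y: g(y)\le-\Delta+6\delta i\}\qquad(0\le i\le2Q).$$
Since $\Delta>12Q\delta$, all of these columns have negative gain, so their old prices were positive.

A column that now has positive price and is not full was never raised in this phase. Its gain is therefore exactly $-\Delta$, and it lies in $Z_0$. So it suffices to find one $Z_i$ whose vacancy exceeds its old vacancy by at most $2r$.

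There are at most $2Qr$ old tokens. Hence one of the $2Q$ layers $Z_{i+1}\setminus Z_i$ holds at most $r$ of them. Fix that $i$, and let $k\le r$ be the number of rows that have an old token on $Z_i$. Then $Z_{i+1}$ holds at most $k(b+1)+r$ old tokens.

By Lemma 5-1, each of those $k$ rows has all $b$ of its current tokens on $Z_{i+1}$. So $Z_{i+1}$ holds at least $kb$ current tokens. Its vacancy has grown by at most $k+r\le2r$. □

Let $P$ be the final set of columns of positive price. Its vacancy is at most $2rJ$, and it holds at most $b_Jr=(Q+J)r$ tokens. Therefore
$$|P|\le\frac{(Q+3J)\,r}{Q}=\Big(1+\frac3a\Big)r\le(1+\varepsilon)r. \tag{5-5}$$

## 5.4 Verifying sufficiency

**Prop 5-6.** *The columns returned by* Overbook *form a sufficient set.*

*Proof.* Let $N$ be a matching of $B$. Among the matchings of $B^+$ that cover exactly the same rows, let $N'$ minimize $\hat c$.

The column numbers in a matching sum to less than $D$, so $c(N')\le c(N)\le rC$. A matching that uses a fallback column costs at least $2rC-(r-1)C>rC$. So $N'$ lies in $B$. It remains to show that every column of $N'$ has a positive final price.

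Suppose that $N'$ matches $x_0$ to a column $y_0$ with $p(y_0)=0$. Put $R_0:=\{x_0\}$. Let $R_{i+1}$ consist of $R_i$ and the partners in $N'$ of all columns that hold tokens of $R_i$ in the final booking.

The rows of $R_i$ own $(Q+J)|R_i|$ tokens, which occupy at least $(1+1/a)|R_i|$ columns. If $N'$ matches all of those columns, then $|R_{i+1}|\ge 2^{1/a}|R_i|$. There are only $r$ rows, so this fails for some $i\le a\log_2r$.

We therefore get an alternating path
$$y_0,\;x_0,\;y_1,\;x_1,\;\dots,\;x_{k-1},\;y_k,\qquad k\le a\log_2r+1,$$
in which $N'$ matches $x_i$ to $y_i$, the row $x_i$ has a token on $y_{i+1}$, and $y_k$ is unmatched in $N'$. Taking a shortest such path makes its vertices distinct.

Move each $x_i$ to $y_{i+1}$. By (4-3) and (4-2), the change in $\hat c$ is at most
$$\sum_{i=0}^{k-1}\big(p(y_i)-p(y_{i+1})+2\delta_J\big)=-p(y_k)+2k\delta_J<1 .$$
The change is an integer congruent to $\#y_k-\#y_0$ modulo $D$, so it is not zero. It is therefore negative, which contradicts the choice of $N'$. □

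Props 5-3 and 5-6, together with (5-5), establish Prop 4-1.

# Chapter 6. Assembling the reductions

## 6.1 General graphs

*Proof of Theorem 1-2.* Apply Prop 2-1, and trim the edges as in Prop 2-3. Run *Overbook* with $\varepsilon=1$. This leaves fewer than $4s$ rows and fewer than $8s$ columns. The subgraph on those vertices is faithful, by Prop 2-3. Now apply Prop 2-5. □

*Proof of Theorem 1-3.* Proceed in the same way, with Prop 3-3 in place of *Overbook*. Convert each of its calls to an instance of **PerA** by Prop 2-5. □

## 6.2 Bipartite graphs

*Proof of Theorem 1-1.* By Theorem 1-2, we may start from a faithful subgraph $H$ with fewer than $12s$ vertices and $O(\min(m,s^2))$ edges. Let $U$ and $W$ be its parts. We first shrink $W$.

Form $H^+$ as in Prop 2-5, with parts $U^+$ and $W^+$, target $t'$, and spare cost $\Omega$. Attach a $(|U^+|-t')$-absorber to $U^+$ only. Regard $U^+$ and the plus vertices as rows, and let $R$ be their number. Then $R\le c_0s$ for an absolute constant $c_0\ge1$. The columns are $W^+$ and the $R-t'$ minus vertices.

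Give every absorber edge the cost $-(2R\Omega+1)$. Some matching covers all rows and all minus vertices, because $H^+$ has a matching of size $t'$. Our choice of costs then forces every min-cost matching that covers all rows to cover all minus vertices as well. The other $t'$ edges of such a matching form a min-cost matching of size $t'$ in $H^+$. Exactly $s$ of these edges lie in $H$, and they form a min-cost matching of size $s$.

Run *Overbook* with accuracy $\varepsilon/c_0$. It returns at most $R+\varepsilon s$ columns. These include the $R$ columns of some min-cost matching that covers all rows, and $R-s$ of those lie outside $W$. So at most $(1+\varepsilon)s$ of the returned columns lie in $W$. Deleting the rest of $W$ keeps a min-cost matching of size $s$.

Repeat with the roles of $U$ and $W$ exchanged. Both runs have $O(\min(m,s^2))$ edges and costs of magnitude $O(s^2C)$, which gives the time bound. □

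## 6.3 The time bounds

*Proof of Corollary 1-4.*

1. Apply Theorem 1-2 and then the algorithm of [6].

2. Apply Theorem 1-3, answering every call with the algorithm of [9]. A call with $m_i$ edges takes time $O(m_i\sqrt s\log(sC))$, and $\sum m_i=O(m)$.

3. Take the smaller part as the rows. Apply Prop 3-1 with $L=\lceil2/\eta\rceil$ and $b=\lceil r^{1/L}\rceil$. In time $O(m)$, this leaves $m'=O(d\,r^{1+\eta/2})$ edges. Since $d\le r$, the number $m'$ is polynomial in $r$. Prop 2-5 and the algorithm of [7] now finish in time $m'r^{o(1)}=O(m)$.

4. Write $\nu:=\nu(G)$. Negate the weights and take $t=m$, so that a faithful subgraph contains a maximum-weight matching. If $C<\nu$, Theorem 1-2 finds such a subgraph on $O(\nu)$ vertices in time $O(m\log^4\nu)=O(m\sqrt\nu)$. If $C\ge\nu$, Theorem 1-3 with [13] finds one in time $O(m\sqrt\nu\log C)$. Finish with the algorithm of Duan and Su [10], which takes time $O(m\sqrt h\log C)$ on $h$ vertices.

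5. Apply Theorem 1-1 with zero costs, $t=r$, and $\varepsilon=1$. We get $m'\le m$ edges on at most $2r$ vertices per part. If $n\ge r^3$, then $m\ge r^3$, so both this step and Hopcroft-Karp on the result take time $O(m)$.

   Otherwise $\log r>\frac13\log n$, and the reduction takes time $O(m\log^4r)=O(m\sqrt r/\log n)$. The algorithm of Feder and Motwani [11] then takes time $O(r+m'\sqrt r\log(8r^2/m')/\log r)$. The function $z\log(4ern/z)$ increases for $z\le4rn$, so $m'\log(8r^2/m')=O(m\log(2rn/m))$. □

# Chapter 7. Closing remarks

The reductions never look inside the balanced solver. In particular, the hybrid algorithms of Orlin and Ahuja [19] and of Goldberg and Kennedy [14], run unchanged through Theorem 1-3, solve **ImpA** with integer costs in time $O(m\sqrt s\log(sC))$.

Theorems 1-1 and 1-2 need integer costs. For real costs and without a solver, Prop 3-1 reaches $O(s\log 2s)$ vertices in near-linear time, and we do not know how to reach $O(s)$. We also do not know whether general graphs can be cut to $(2+\varepsilon)s$ vertices in near-linear time.

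A faithful subgraph serves all sizes up to $s$ at once, but our results do not make weight scaling incremental. We have not tried to optimize the logarithmic factors or the constants in the absorbers.

# Appendix A. Slow starts with any number of stages

A phase of Hopcroft-Karp augments along a maximal set of vertex-disjoint shortest augmenting paths. In the terminology of [20], a matching is *$k$-scrawny* if it has no augmenting path with fewer than $2k+1$ edges and its size is exactly $\frac k{k+1}\nu(G)$. A bipartite graph is a *$q$-stage slow-start graph* if some run of Hopcroft-Karp has a $k$-scrawny matching after $k$ phases, for every $k\le q$.

**Theorem A-1.** *For every $q\ge1$, there is a $q$-stage slow-start graph with $(q+1)!$ vertices in each part.*

*Proof.* For each linear order $\sigma$ of the symbols $0,1,\dots,q$, create a row $x_\sigma$ and a column $y_\sigma$. Let $\ell_k(\sigma)$ count the symbols in $\{1,\dots,k\}$ that precede $0$. If $\ell_k(\sigma)\ge1$, let $\sigma^k$ be the order obtained by exchanging $0$ with the nearest of those symbols. Put
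$$M_k:=\{(x_\sigma,y_{\sigma^k}):\ell_k(\sigma)\ge1\}\qquad(0\le k\le q).$$
Let $G$ consist of all the $M_k$ and all the edges $(x_\sigma,y_\sigma)$. Then $\nu(G)=(q+1)!$, and $M_0$ is empty.

*Each $M_k$ is $k$-scrawny.* For $1\le i\le k$, the map $\sigma\mapsto\sigma^k$ is a bijection from the orders with $\ell_k=i$ to those with $\ell_k=i-1$. So $M_k$ is a matching of size $\frac k{k+1}\nu(G)$. Its unmatched rows have $\ell_k=0$, and its unmatched columns have $\ell_k=k$.

For every edge $(x_\sigma,y_\tau)$ of $G$, each symbol that precedes $0$ in $\tau$ also precedes it in $\sigma$. So a step from a row to a column never increases $\ell_k$. A step back along $M_k$ increases it by exactly one. An augmenting path therefore uses at least $k$ edges of $M_k$.

*One phase can turn $M_k$ into $M_{k+1}$.* Let $T$ be the set of orders in which $k+1$ comes immediately before $0$, once all larger symbols are ignored. Let $T_i$ be the part of $T$ with $\ell_k=i$. The sets $T_0,\dots,T_k$ have equal sizes. The matchings $M_k$ and $M_{k+1}$ agree at every row outside $T$.

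Let $\sigma\in T_i$. The matching $M_{k+1}$ joins $x_\sigma$ to $y_\tau$, where $\tau$ exchanges $0$ with $k+1$. We have $\ell_k(\tau)=i$, so this edge is not in $M_k$.

If $i=k$, then $y_\tau$ is unmatched in $M_k$. Otherwise, ignoring larger symbols, $\tau$ contains a consecutive triple $(0,\,k+1,\,z)$ with $1\le z\le k$. The partner $x_{\sigma'}$ of $y_\tau$ in $M_k$ has $(z,\,k+1,\,0)$ in those places, so $\sigma'\in T_{i+1}$. The map $\sigma\mapsto\sigma'$ is injective, and hence it is a bijection from $T_i$ to $T_{i+1}$.

Thus $M_k\triangle M_{k+1}$ consists of vertex-disjoint augmenting paths with $2k+1$ edges each, one starting at each row of $T_0$. These paths are shortest. They also form a maximal set, since a further disjoint path of that length would augment $M_{k+1}$, which is $(k+1)$-scrawny. □

For $q=4$ this graph has 240 vertices, twice as many as the candidate size suggested in [20]. We have not determined the smallest slow-start graphs.

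# Bibliography

[1] R. K. Ahuja, J. B. Orlin, C. Stein, and R. E. Tarjan. Improved algorithms for bipartite network flow. *SIAM Journal on Computing* **23** (1994).

[2] A. Asinowski, B. Keszegh, and T. Miltzow. Counting houses of Pareto optimal matchings in the house allocation problem. *Discrete Mathematics* **339** (2016).

[3] S. Assadi, A. Bernstein, and Z. Langley. Improved bounds for distributed load balancing. *DISC* (2020).

[4] D. P. Bertsekas. Auction algorithms for network flow problems: A tutorial introduction. *Computational Optimization and Applications* **1** (1992).

[5] D. P. Bertsekas and D. A. Castañon. The auction algorithm for the transportation problem. *Annals of Operations Research* **20** (1989).

[6] J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. *FOCS* (2020).

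[7] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS* (2023).

[8] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS* (2022).

[9] R. Duan, S. Pettie, and H.-H. Su. Scaling algorithms for weighted matching in general graphs. *ACM Transactions on Algorithms* **14** (2018).

[10] R. Duan and H.-H. Su. A scaling algorithm for maximum weight matching in bipartite graphs. *SODA* (2012).

[11] T. Feder and R. Motwani. Clique partitions, graph compression and speeding-up algorithms. *Journal of Computer and System Sciences* **51** (1995).

[12] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences* **22** (1981).

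[13] H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for network problems. *SIAM Journal on Computing* **18** (1989).

[14] A. V. Goldberg and R. Kennedy. Global price updates help. *SIAM Journal on Discrete Mathematics* **10** (1997).

[15] A. Gupta, A. Kumar, and C. Stein. Maintaining assignments online: Matching, scheduling, and flows. *SODA* (2014).

[16] J. E. Hopcroft and R. M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM Journal on Computing* **2** (1973).

[17] M.-Y. Kao, T.-W. Lam, W.-K. Sung, and H.-F. Ting. An even faster and more unifying algorithm for comparing trees via unbalanced bipartite matchings. *Journal of Algorithms* **40** (2001).

[18] R. Motwani. Average-case analysis of algorithms for matchings and related problems. *Journal of the ACM* **41** (1994).

[19] J. B. Orlin and R. K. Ahuja. New scaling algorithms for the assignment and minimum mean cycle problems. *Mathematical Programming* **54** (1992).

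[20] L. Ramshaw and R. E. Tarjan. On minimum-cost assignments in unbalanced bipartite graphs. HP Labs Technical Report HPL-2012-40 (2012).
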